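# A Contraction Proof of Convergence for Cost-Aware RVI Q-learning

Claude

*Autonomous unpublished manuscript*

## Literature Review: Convergence Proofs for Two-Timescale RVI Q-learning

This note gives a short, self-contained proof of the main theorem of (Suttle et al., 2021), their Theorem 2. It says that cost-aware relative value iteration (CARVI) Q-learning converges almost surely (a.s.) to the optimal reward-to-cost ratio and the corresponding Q function. Their actor-critic algorithm is a separate matter and is not treated here.

The proof rests on two observations. First, the mean Q update is a strict contraction in a suitable norm. Second, if errors are measured against the largest iterate seen so far, the estimates that prove convergence also prove boundedness. We import only Banach's fixed point theorem, the $L^2$ martingale convergence theorem, and basic facts about finite Markov chains, all stated in the appendix.

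The original proof uses the ODE method. It draws on the convergence of relative value iteration, the stability and boundedness results for RVI Q-learning in (Abounadi et al., 2001), the scaling criterion of (Borkar and Meyn, 2000), and the two-timescale theory of (Borkar, 1997; Borkar, 2008). Its boundedness and tracking arguments also depend on each other: Lemma 5 there bounds the slower iterates by treating the tracking error as negligible, while Theorem 1 uses Lemma 5 to control that error.

General two-timescale theorems offer other routes. Boundedness is obtained from rescaled ODEs in (Lakshminarayanan and Bhatnagar, 2017; Mahadevan et al., 2026) and from Lyapunov functions in (Vidyasagar, 2026), while (Chandak et al., 2025) gives finite-time bounds for contractive schemes with polynomial stepsizes. Each route requires the general theorem together with a verification of its hypotheses on the faster timescale. One usual hypothesis, that the faster limit is Lipschitz in the slower variable, is not established in (Suttle et al., 2021). Analyses of RVI Q-learning through nonexpansive maps (Bravo and Cominetti, 2024; Kar et al., 2026) avoid ODEs, but they concern a fixed reward. The proof below needs no ODE, interpolation, scaling limit, smooth Lyapunov function, or separate stability theorem.

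Several of its ingredients are borrowed.

- Multistep span contraction for unichain models made aperiodic (Lemma 1) goes back to (Federgruen et al., 1978). We prove it by a counting argument familiar from consensus problems; see, e.g., (Moreau, 2005).
- The closest precedent for Lemma 2 is (Chen et al., 2026). Assuming a state reachable under every policy, that work makes a lazy Bellman operator a one-step contraction in a *seminorm*, in the manner of (Rota and Strang, 1960). Our seminorm $N$ is a variant of theirs.
- The reduction of a ratio problem to a scalar root (Lemma 3) is classical (Dinkelbach, 1967) and underlies the algorithm.
- Absorbing the tail of a noise series into the iterate is the perturbed state method (Kushner and Yin, 2003).
- Running maxima are used to prove boundedness in (Tsitsiklis, 1994) and, for two timescales, in (Mahadevan et al., 2026).

What we add is the passage from the seminorm to a norm for the RVI update, and a single argument for tracking, boundedness, and convergence.

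## Cost-Aware MDPs and CARVI Q-learning

Let $\mathcal S$ and $\mathcal A$ be finite, let $p(s'\mid s,a)$ be a transition kernel, and put $X=\mathcal S\times\mathcal A$ and $d=|X|$. The reward $r$ and cost $c$ are vectors in $\mathbb R^X$. Policies are stationary and may be randomized. A policy $\pi$ defines a stochastic matrix on $X$ by

$$P_\pi\big((s,a),(s',a')\big)=p(s'\mid s,a)\,\pi(a'\mid s').$$

**Assumption 1.** *Every deterministic policy induces a Markov chain on $\mathcal S$ with a single recurrent class.*

We use this assumption through the following consequence:

$$\text{for every policy }\pi,\text{ any two nonempty sets closed under }P_\pi\text{ intersect.}\tag{1}$$

Indeed, choose a deterministic policy $\sigma$ with $\pi(\sigma(s)\mid s)>0$ for all $s$. If $B\subseteq X$ is nonempty and closed under $P_\pi$, then $\{s:(s,\sigma(s))\in B\}$ is nonempty and closed under $\sigma$. It therefore contains the recurrent class of $\sigma$, which gives (1).

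By (1) and Lemma A.1.1, $P_\pi$ has a unique stationary distribution $\nu_\pi$. The long-run average reward and cost are $J_r(\pi)=\nu_\pi r$ and $J_c(\pi)=\nu_\pi c$.

**Assumption 2.** *$J_c(\pi)>0$ for every policy $\pi$.*

The pairs $(\pi,\nu_\pi)$ form a compact set, since they are defined by the closed condition $\nu P_\pi=\nu$. Hence there are constants with $0<c_-\le J_c(\pi)\le c_+$ for all $\pi$, and the optimal ratio

$$\rho^*=\max_\pi \frac{J_r(\pi)}{J_c(\pi)}$$

is attained by some policy $\pi^*$.

Fix any state $s_{\rm ref}$, and write $V_Q(s)=\max_a Q(s,a)$ and $V_n=V_{Q_n}$. Starting from arbitrary $(Q_0,\rho_0)$, CARVI Q-learning computes, for every $(s,a)\in X$,

$$Q_{n+1}(s,a)=Q_n(s,a)+\alpha_n\Big[r(s,a)-\rho_nc(s,a)+V_n\big(\xi_{n+1}(s,a)\big)-V_n(s_{\rm ref})-Q_n(s,a)\Big],\tag{2}$$

$$\rho_{n+1}=\rho_n+\beta_nV_{n+1}(s_{\rm ref}).\tag{3}$$

Given the history $\mathcal F_n$, the sampled state $\xi_{n+1}(s,a)$ has law $p(\cdot\mid s,a)$. This synchronous scheme is the one analyzed in (Suttle et al., 2021); see equations (19), (21), and (26) of its supplement. Corollary 1 below also covers an asynchronous version.

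**Assumption 3.** *The stepsizes are positive and deterministic, with $\sum_n\alpha_n=\sum_n\beta_n=\infty$, $\sum_n\alpha_n^2<\infty$, and $\beta_n/\alpha_n\to0$.*

The proofs in that supplement rely on all three assumptions. In particular, the results they take from (Abounadi et al., 2001) require Assumption 1 and, in addition, a state recurrent under every policy. We do not need such a state. Nor do we assume aperiodicity, nonnegative rewards, monotone stepsizes, or bounded iterates.

The conditional mean of the bracket in (2) is $h(Q_n,\rho_n)(s,a)$, where

$$h(Q,\rho)(s,a)=r(s,a)-\rho c(s,a)+\sum_{s'}p(s'\mid s,a)V_Q(s')-V_Q(s_{\rm ref})-Q(s,a).$$

Since $\|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty$, the map $h$ is Lipschitz.

## Proofs of Theoretical Results

We first construct the norm, then identify the limit, and finally analyze the iterates. Write $\operatorname{sp}(x)=\max x-\min x$ for the span of a vector, and let $L_\pi=(I+P_\pi)/2$.

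**Lemma 1.** *There is an $\varepsilon>0$ such that, for all $x\in\mathbb R^X$ and all policies $\pi_1,\dots,\pi_d$,*

$$\operatorname{sp}(L_{\pi_d}\cdots L_{\pi_1}x)\le(1-\varepsilon)\operatorname{sp}(x).$$

*Proof.* The claim is trivial for constant $x$, so after shifting and scaling we may take $\min x=0$ and $\max x=1$. Put $x_0=x$ and $x_k=L_{\pi_k}x_{k-1}\in[0,1]^X$. Let $B_k$ and $C_k$ be the sets on which $x_k$ equals $0$ and $1$, respectively.

A point lies in $B_k$ exactly when it and all its $P_{\pi_k}$-successors lie in $B_{k-1}$. Thus $B_k\subseteq B_{k-1}$, with equality only if $B_{k-1}$ is closed under $P_{\pi_k}$. The same holds for $C_k$.

Suppose that $\operatorname{sp}(x_d)=1$. Then all these sets are nonempty, so by (1) the number $|B_k|+|C_k|$ drops at each of the $d$ steps. It starts at no more than $d$, a contradiction. Hence $\operatorname{sp}(x_d)<1$. This span is continuous on the compact set of tuples $(x,\pi_1,\dots,\pi_d)$, so its maximum is less than $1$. □

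**Lemma 2.** *There are a norm $\|\cdot\|$ on $\mathbb R^X$ and a $\gamma\in(0,1)$ such that, for all $Q,Q',\rho$ and all $\alpha\in[0,1/2]$,*

$$\big\|Q+\alpha h(Q,\rho)-Q'-\alpha h(Q',\rho)\big\|\le(1-\gamma\alpha)\|Q-Q'\|.$$

*Proof.* Let $x=Q-Q'$, and let $y$ be the vector inside the norm on the left. For each $s$, the difference $V_Q(s)-V_{Q'}(s)$ lies between $\min_a x(s,a)$ and $\max_a x(s,a)$. It therefore equals $\sum_a\pi(a\mid s)x(s,a)$ for some policy $\pi$. With $m=V_Q(s_{\rm ref})-V_{Q'}(s_{\rm ref})$, we get

$$y=(1-\alpha)x+\alpha(P_\pi x-m\mathbf 1)=(1-2\alpha)x+2\alpha L_\pi x-\alpha m\mathbf 1.\tag{4}$$

Both $m$ and the entries of $P_\pi x$ lie in $[\min x,\max x]$, so the first form in (4) gives

$$\|y\|_\infty\le(1-\alpha)\|x\|_\infty+\alpha\operatorname{sp}(x).\tag{5}$$

We cancel the last term with a seminorm. Let $N_0=\operatorname{sp}$ and

$$N_k(v)=\max_{\pi_1,\dots,\pi_k}\operatorname{sp}(L_{\pi_k}\cdots L_{\pi_1}v),\qquad N=N_0+\dots+N_{d-1}.$$

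Then $N$ is a seminorm that vanishes on constants, and $N(v)\le2d\|v\|_\infty$. Since $N_k(L_\pi x)\le N_{k+1}(x)$, Lemma 1 yields

$$N(L_\pi x)\le N(x)-N_0(x)+N_d(x)\le N(x)-\varepsilon\operatorname{sp}(x).$$

The second form in (4) now gives

$$N(y)\le N(x)-2\alpha\varepsilon\operatorname{sp}(x).\tag{6}$$

Define $\|v\|=\|v\|_\infty+N(v)/(2\varepsilon)$. By (5) and (6), $\|y\|\le\|x\|-\alpha\|x\|_\infty$. Since $\|x\|\le(1+d/\varepsilon)\|x\|_\infty$, the claim holds with $\gamma=\varepsilon/(\varepsilon+d)$. □

**Lemma 3.** *For each $\rho\in\mathbb R$, the equation $h(Q,\rho)=0$ has a unique solution $Q^\rho$, and $\rho\mapsto Q^\rho$ is Lipschitz. The function $g(\rho)=V_{Q^\rho}(s_{\rm ref})$ satisfies*

$$g(\rho)=\max_\pi\big[J_r(\pi)-\rho J_c(\pi)\big]=b(\rho)(\rho^*-\rho)\quad\text{for some }b(\rho)\in[c_-,c_+].\tag{7}$$

*Every policy that is greedy for $Q^{\rho^*}$ attains the ratio $\rho^*$.*

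*Proof.* By Lemma 2, the map $Q\mapsto Q+\frac12h(Q,\rho)$ is a contraction, so it has a unique fixed point $Q^\rho$ by Lemma A.2.1. The maps for $\rho$ and $\rho'$ differ by $\frac12(\rho'-\rho)c$. Hence

$$\|Q^\rho-Q^{\rho'}\|\le(1-\gamma/2)\|Q^\rho-Q^{\rho'}\|+\tfrac12\|c\|\,|\rho-\rho'|,$$

which gives the Lipschitz constant $\|c\|/\gamma$.

For any policy $\pi$, the equation $h(Q^\rho,\rho)=0$ implies

$$g(\rho)\mathbf 1\ge r-\rho c+P_\pi Q^\rho-Q^\rho,$$

with equality for any policy $\pi^\rho$ that is greedy for $Q^\rho$. Multiplying by $\nu_\pi$ proves the first equality in (7) and shows that $\pi^\rho$ attains the maximum. Since $J_r(\pi^*)=\rho^*J_c(\pi^*)$ and $J_r(\pi^\rho)\le\rho^*J_c(\pi^\rho)$, it follows that

$$(\rho^*-\rho)J_c(\pi^*)\le g(\rho)\le(\rho^*-\rho)J_c(\pi^\rho).$$

This proves the second equality. At $\rho=\rho^*$ we obtain $J_r(\pi^{\rho^*})-\rho^*J_c(\pi^{\rho^*})=0$, which is the last claim. □

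By (7), $Q^\rho$ solves the optimality equation for the reward $r-\rho c$, normalized so that its value at $s_{\rm ref}$ is the optimal average reward. It is thus the function called $\lambda(\rho)$ in (Suttle et al., 2021).

The next lemma will be applied once on each timescale. The sequence $G_n$ in it is allowed to be unbounded.

**Lemma 4.** *Let $G_n\ge1$ be nondecreasing, and let $t_n\ge0$ satisfy $t_n\to0$ and $\sum_nt_n=\infty$. If $u_n\ge0$ and*

$$u_{n+1}\le(1-t_n)u_n+t_n\,o(G_n)$$

*for all large $n$, then $u_n=o(G_n)$.*

*Proof.* Fix $\delta>0$. From some index $n_0$ on, we have $t_n\le1$ and $u_{n+1}\le(1-t_n)u_n+t_n\delta G_n$. Since $G_{n+1}\ge G_n$,

$$u_{n+1}-\delta G_{n+1}\le(1-t_n)(u_n-\delta G_n).$$

Thus $u_n-\delta G_n\le u_{n_0}\prod_{k=n_0}^{n-1}(1-t_k)\to0$, and so $\limsup_n u_n/G_n\le\delta$. □

We now turn to the iterates. Collect them in a column vector, and define its running maximum:

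$$z_n=(1,\rho_n,Q_n,V_n),\qquad G_n=\max_{k\le n}\|z_k\|_\infty\ge1.$$

The symbols $O(\cdot)$ and $o(\cdot)$ below refer to a fixed sample path. The choice of norm does not affect them, since the dimension is finite.

**Theorem 1.** *Under Assumptions 1–3, $Q_n-Q^{\rho_n}=o(G_n)$ a.s.*

*Proof.* The bracket in (2) is linear in $z_n$. Its coefficients are random only through the indicators in $V_n(\xi_{n+1}(s,a))=\sum_{s'}\mathbf 1\{\xi_{n+1}(s,a)=s'\}V_n(s')$. We can therefore write

$$Q_{n+1}=Q_n+\alpha_nH_nz_n,\tag{8}$$

where the matrices $H_n$ range over a finite set. The matrix $H=E[H_n\mid\mathcal F_n]$ is deterministic and independent of $n$, and $Hz_n=h(Q_n,\rho_n)$. By $\sum_n\alpha_n^2<\infty$ and Lemma A.3.1, almost surely

$$\{H_n\}\text{ is bounded}\quad\text{and}\quad\sum_n\alpha_n(H_n-H)\text{ converges.}\tag{9}$$

Fix a sample path on which (9) holds. Everything that follows is deterministic.

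By (8), the increments of $Q_n$, and hence those of $V_n$, are $O(\alpha_nG_n)$. In particular $V_{n+1}=O(G_n)$. Using (3) and $\beta_n/\alpha_n\to0$, we obtain

$$\rho_{n+1}-\rho_n=O(\beta_nG_n)=\alpha_n\,o(G_n),\qquad z_{n+1}-z_n=O(\alpha_nG_n).\tag{10}$$

To remove the noise, set

$$R_n=\sum_{k\ge n}\alpha_k(H_k-H),\qquad Y_n=Q_n+R_nz_n.$$

Then $R_n\to0$, so $Y_n-Q_n=o(G_n)$. Since $R_n-R_{n+1}=\alpha_n(H_n-H)$,

$$\begin{aligned}
Y_{n+1}&=Y_n+\alpha_nHz_n+R_{n+1}(z_{n+1}-z_n)\\
&=Y_n+\alpha_nh(Y_n,\rho_n)+\alpha_n\,o(G_n),
\end{aligned}$$

where the second line uses (10) and the Lipschitz continuity of $h$.

Let $u_n=\|Y_n-Q^{\rho_n}\|$. Once $\alpha_n\le1/2$, Lemma 2 and $h(Q^{\rho_n},\rho_n)=0$ give

$$\|Y_{n+1}-Q^{\rho_n}\|\le(1-\gamma\alpha_n)u_n+\alpha_n\,o(G_n).$$

Also $Q^{\rho_{n+1}}-Q^{\rho_n}=\alpha_n\,o(G_n)$ by Lemma 3 and (10). Therefore

$$u_{n+1}\le(1-\gamma\alpha_n)u_n+\alpha_n\,o(G_n).$$

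Lemma 4 with $t_n=\gamma\alpha_n$ shows that $u_n=o(G_n)$. Since $Y_n-Q_n=o(G_n)$, the claim follows. □

We can now prove the main theorem.

**Theorem 2.** *Under Assumptions 1–3, $(Q_n,\rho_n)\to(Q^{\rho^*},\rho^*)$ a.s. as $n\to\infty$.*

*Proof.* We stay on the same sample path. By (10) and Theorem 1, $V_{n+1}(s_{\rm ref})=g(\rho_n)+o(G_n)$. Substituting this and (7) into (3) gives

$$\rho_{n+1}-\rho^*=\big(1-\beta_nb(\rho_n)\big)(\rho_n-\rho^*)+\beta_n\,o(G_n).$$

Once $c_+\beta_n\le1$, it follows that

$$|\rho_{n+1}-\rho^*|\le(1-c_-\beta_n)|\rho_n-\rho^*|+\beta_n\,o(G_n).$$

Lemma 4 with $t_n=c_-\beta_n$ yields $\rho_n-\rho^*=o(G_n)$. Theorem 1 and the Lipschitz continuity of $\rho\mapsto Q^\rho$ then yield $Q_n-Q^{\rho^*}=o(G_n)$. Thus

$$z_n-z^*=o(G_n),\qquad\text{where } z^*=(1,\rho^*,Q^{\rho^*},V_{Q^{\rho^*}}).\tag{11}$$

By (11), there is a finite $K$ such that $\|z_k\|_\infty\le K+G_k/2$ for all $k$. Maximizing over $k\le n$ gives $G_n\le K+G_n/2$, so $G_n\le2K$. Hence (11) says that $z_n\to z^*$. □

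This completes the proof of the main theorem. The sampling scheme entered only through (8) and (9), so the same argument applies when one entry is updated at a time.

**Corollary 1.** *Suppose that step $n$ applies (2) only at an $\mathcal F_n$-measurable pair $i_n\in X$, with stepsize $1/\ell_n(i_n)$, where $\ell_n(i)=|\{0\le k\le n:i_k=i\}|$. Suppose that $\ell_n(i)/n$ a.s. has a positive limit for every $i$, and that $\beta_n>0$, $\sum_n\beta_n=\infty$, and $n\beta_n\to0$. Then, under Assumptions 1 and 2, $(Q_n,\rho_n)\to(Q^{\rho^*},\rho^*)$ a.s.*

*Proof.* Put $\alpha_n=1/(n+1)$, so that Assumption 3 holds. Let $w_n(i)=1/\ell_n(i)$ if $i=i_n$, and $w_n(i)=0$ otherwise. The update has the form (8), with row $i$ of $H_n$ replaced by $\tilde H_n(i)=(n+1)w_n(i)H_n(i)$. These rows are a.s. bounded by the hypothesis on $\ell_n$. Moreover,

$$\alpha_n\big(\tilde H_n(i)-H(i)\big)=w_n(i)\big(H_n(i)-H(i)\big)+\big(w_n(i)-\alpha_n\big)H(i).$$

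The first terms on the right are martingale differences and $\sum_nw_n(i)^2\le\sum_{j\ge1}j^{-2}$, so their sum converges a.s. by Lemma A.3.1. The second terms also have a convergent sum, because

$$\sum_{k=0}^n\big(w_k(i)-\alpha_k\big)=\sum_{j=1}^{\ell_n(i)}\frac1j-\sum_{j=1}^{n+1}\frac1j=\log\frac{\ell_n(i)}{n+1}+o(1).$$

Thus (9) holds for $\tilde H_n$ with the same $H$, and the deterministic arguments in the proofs of Theorems 1 and 2 apply unchanged. □

## A. Appendix

The proofs above use the following three textbook results.

### A.1. Finite Markov Chains

A set $B$ is *closed* under a stochastic matrix $P$ if $P(i,j)=0$ whenever $i\in B$ and $j\notin B$. For the next statement, see Appendix A of (Puterman, 1994).

**Lemma A.1.1.** *The recurrent classes of a finite stochastic matrix $P$ are disjoint and closed, and every nonempty closed set contains one. If there is only one, then $P$ has a unique stationary distribution $\nu$, and $\frac1n\sum_{k<n}P^k\to\mathbf 1\nu$.*

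### A.2. Banach's Fixed Point Theorem

**Lemma A.2.1.** *If $F:\mathbb R^d\to\mathbb R^d$ is Lipschitz with constant less than $1$ in some norm, then $F$ has exactly one fixed point.*

### A.3. Martingale Convergence

We apply the following result, from §12.1 of (Williams, 1991), entry by entry.

**Lemma A.3.1.** *If $\{D_n\}$ is a real martingale difference sequence with $\sum_nE[D_n^2]<\infty$, then $\sum_nD_n$ converges a.s.*

## References

Abounadi, J., Bertsekas, D., and Borkar, V. S. (2001). Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 40(3):681–698.

Borkar, V. S. (1997). Stochastic approximation with two time scales. *Systems & Control Letters*, 29(5):291–294.

Borkar, V. S. (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press.

Borkar, V. S. and Meyn, S. P. (2000). The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38(2):447–469.

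Bravo, M. and Cominetti, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM Journal on Control and Optimization*, 62(1):191–219.

Chandak, S., Haque, S. U., and Bambos, N. (2025). Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. *arXiv preprint arXiv:2503.18391*.

Chen, Z., Chen, Z., Si, N., and Wang, S. (2026). Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. *arXiv preprint arXiv:2601.21301*.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13(7):492–498.

Federgruen, A., Schweitzer, P. J., and Tijms, H. C. (1978). Contraction mappings underlying undiscounted Markov decision problems. *Journal of Mathematical Analysis and Applications*, 65(3):711–730.

Kar, A., Chandak, S., Singh, R., and Bhatnagar, S. (2026). $O(1/n)$ convergence rate for RVI Q-learning. *arXiv preprint arXiv:2611.07676*.

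Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition.

Lakshminarayanan, C. and Bhatnagar, S. (2017). A stability criterion for two timescale stochastic approximation schemes. *Automatica*, 79:108–114.

Mahadevan, V., Chen, C., Liu, S. D., and Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. *arXiv preprint arXiv:2605.31172*.

Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50(2):169–182.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Rota, G.-C. and Strang, G. (1960). A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381.

Suttle, W., Zhang, K., Yang, Z., Liu, J., and Kraemer, D. (2021). Reinforcement learning for cost-aware Markov decision processes. In *Proceedings of the 38th International Conference on Machine Learning*, PMLR 139:9989–9999. Result and equation numbers refer to the supplementary material.

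Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16(3):185–202.

Vidyasagar, M. (2026). Convergence of two time-scale stochastic approximation: A martingale approach. *arXiv preprint arXiv:2603.14481*.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.
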